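# The Worst-Case Loss in Mean (Peak) Age of Information from Probabilistic Preemption in Queues of $PH/PH/1/1$ Type

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bufferless $PH/PH/1/1/P(p)$ queue, an arrival preempts the packet in service with a fixed probability $p$. We ask how much worse the best $p$ can be than the best causal bufferless policy, for renewal arrivals and i.i.d. service times that are not known in advance. Over all models whose interarrival times have squared coefficient of variation at most $c$, we show that as $c\to\infty$ the worst-case ratio is $(1+o(1))\ln c/\ln\ln c$ for the mean Age of Information (AoI), and $(2+o(1))\ln c/\ln\ln c$ for the mean peak AoI (PAoI). The lower bounds use phase-type distributions and apply to threshold policies as well. If, in addition, the service distribution is a mixture of $d$ unimodal distributions, both worst-case ratios are of order $\min\{d,\ln c/\ln\ln c\}$. For Poisson arrivals, the worst-case ratio for the mean AoI is exactly $e$.

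## 1 Introduction

A source sends time-stamped packets to a monitor through a server with no waiting room. Packet $n\ge0$ arrives at time $T_n=\Lambda_1+\dots+\Lambda_n$, with $T_0=0$. The interarrival times, or *gaps*, are i.i.d. copies of $\Lambda>0$, with mean $1/\lambda$ and finite squared coefficient of variation (scov) $c_\Lambda^2$. The service times are i.i.d. copies of $\Theta\in(0,\infty)$, with cdf $F_\Theta$, and are independent of the arrivals.

A *policy* accepts or discards each packet on arrival. An accepted packet enters service at once, and any packet in service is then lost. A policy may use both distributions, all past arrivals, decisions and receptions, and independent randomization. It does not see service times in advance. A service completion that coincides with an arrival is processed first. The policy $P(p)$ accepts every packet that finds the server idle, and accepts each other packet with probability $p$.

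The AoI $\Delta(t)$ is the age of the freshest packet received by time $t$ [1], with $\Delta(0)=0$. The PAoI $\Phi_j$ is its value just before the $j^{\text{th}}$ reception [2]. Let $D_j$ be the service time of the $j^{\text{th}}$ received packet, and let $J_k$ count the receptions in $[0,T_k]$. The mean AoI and mean PAoI of a policy $\pi$ are
$$
\bar\Delta(\pi)=\liminf_{k\to\infty}\frac{\lambda}{k}E\int_0^{T_k}\Delta(t)\,dt,\qquad
\bar\Phi(\pi)=\liminf_{k\to\infty}\frac{E\big[T_k+\sum_{j\le J_k}D_j\big]}{E[J_k]}. \tag{1}
$$
The second numerator is the expected sum of the completed peaks and the final age. For $P(p)$ with phase-type (PH) distributions, the quantities in (1) are the usual steady-state means, by the renewal-reward theorem.

Akar, Doğan and Atay [3] obtained the AoI and PAoI distributions of the $PH/PH/1/1/P(p)$ queue. They observed that the best $p$ can lie strictly between the classical choices $0$ and $1$ studied in [4],[5], and that the mean AoI tends to worsen as $c_\Lambda^2$ grows. The reference [6] analyzes $P(p)$ for Poisson arrivals and general service times. Thresholds on the elapsed service time are shown numerically to improve on $P(p)$ for Poisson arrivals in [7], and for Bernoulli arrivals in [8]. The authors of [9] derive optimality equations over causal policies for Poisson arrivals, and prove that a threshold is optimal for exponential service. When packets are generated at will, a fixed threshold minimizes the mean PAoI [10], in analogy with the classical result on restarts [11]. Constant-factor guarantees for randomized policies are familiar from AoI scheduling [12]. To our knowledge, the worst-case loss of $P(p)$ has not been determined.

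In this paper, we study the *loss factors*
$$
\Gamma_\Delta=\frac{\inf_{0\le p\le1}\bar\Delta(P(p))}{\inf_\pi\bar\Delta(\pi)},\qquad
\Gamma_\Phi=\frac{\inf_{0\le p\le1}\bar\Phi(P(p))}{\inf_\pi\bar\Phi(\pi)}.
$$
The non-Poisson arrivals allowed in [3] change the answer qualitatively. Our contributions are as follows.

- Over all models with $c_\Lambda^2\le c$, the suprema of $\Gamma_\Delta$ and $\Gamma_\Phi$ are asymptotic to $\ln c/\ln\ln c$ and $2\ln c/\ln\ln c$ (Theorem 4). The lower bounds hold for PH models, and for all policies whose preemption probability is nondecreasing in the elapsed service time (Theorem 3).
- A large loss requires both bursty arrivals and multimodal service. For unimodal service distributions, which include the Erlang and hyper-exponential ones, both factors are bounded by an absolute constant, whatever $c_\Lambda^2$ is (Theorem 2).
- For Poisson arrivals, the supremum of $\Gamma_\Delta$ is $e$ (Theorem 5).

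The main tool, Theorem 1, compares a sum stopped at an arbitrary stopping time with sums stopped at independent geometric times. It is related to the decoupling inequality of Klass [13], which requires a payoff of moderate growth. Here the payoff is an arbitrary cdf.

Section 2 reduces the problem to stopped sums. Section 3 proves the bounds on the loss factors. Section 4 gives numerical examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $x\wedge y=\min\{x,y\}$ and $E[X;\mathcal E]=E[X\mathbf 1_{\mathcal E}]$. For $s>0$, let
$$
V=1+c_\Lambda^2,\qquad A=\frac{\lambda E[\Lambda^2]}{2}=\frac{V}{2\lambda},\qquad M(s)=\min\{n\ge1:T_n\ge s\},\qquad U(s)=E[M(s)].
$$
The variable $G_p$ is geometric on $\{1,2,\dots\}$ with mean $1/p$, and is independent of everything else. The cdf of a finite measure on $(0,\infty)$ is *unimodal* if it is convex on $[0,x_0)$ and concave on $[x_0,\infty)$ for some $x_0\ge0$.

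Besides Wald's identity, we use two classical results. Lorden's inequality [14] gives $U(s)\le\lambda s+V$. Harris's inequality [15] states that an increasing event and a decreasing event of independent random variables are nonpositively correlated.

### 2.2 Policies and Stopping Rules

A *rule* is a possibly randomized stopping time $N\ge1$ of $(\Lambda_n)$, with $\Theta$ independent of the gaps and the randomization.

Suppose that a policy accepts a packet. Condition on the history, and renumber the gaps from that moment. Let $N\le\infty$ be the index of the next arrival that the policy would accept if the present service never ended. Then $N$ is a rule. The packet stays in service for a time $\Theta\wedge T_N$, and it is received exactly when $\Theta\le T_N$. The next acceptance comes at least $N\wedge M(\Theta)$ arrivals later.

A rule is *monotone* if, for each value of the randomization, it is nonincreasing in every gap. A policy is monotone if all its rules are. Preempting with a probability that is a nondecreasing function of the elapsed service time is monotone, even if that function is chosen anew at each acceptance. This covers $P(p)$ and threshold policies.

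The next lemma adapts the attempt-by-attempt accounting used for restarts in [11].

**Lemma 1.** *Let $\mathcal N$ be a class of bounded rules that contains $N\wedge n$ for every rule $N$ of a policy $\pi$ and every $n\ge1$. Let $\kappa,\varphi\ge0$.*

*(a) If $\kappa\Pr\{\Theta\le T_N\}\le E[\Theta\wedge T_N]$ for all $N\in\mathcal N$, then $\bar\Delta(\pi)\ge A+\kappa$.*

*(b) If $\varphi\Pr\{\Theta\le T_N\}\le E[N\wedge M(\Theta)]/\lambda+E[\Theta;\Theta\le T_N]$ for all $N\in\mathcal N$, then $\bar\Phi(\pi)\ge\varphi$.*

*Proof.* (a) Let $R_i$ be the time from $T_i$ until a packet with index at least $i$ is received. For almost every $t\in[T_n,T_{n+1})$, we have $\Delta(t)=t-T_n+\sum_{i=1}^n\Lambda_i\mathbf 1\{T_i+R_i>t\}$. Hence
$$
\int_0^{T_k}\Delta(t)\,dt=\sum_{i=1}^k\Big(\tfrac12\Lambda_i^2+\Lambda_i\big(R_i\wedge(T_k-T_i)\big)\Big). \tag{2}
$$
This settles the case $\kappa=0$.

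Let $\kappa>0$, fix $n$, and condition on the history up to $T_i$. Let $u$ be the conditional mean of $R_i\wedge(T_{i+n}-T_i)$, and let $v$ be the conditional probability that $R_i\le T_{i+n}-T_i$. Apply the hypothesis to each of the packets $i,\dots,i+n-1$ that is accepted before $T_i+R_i$, truncating its rule at arrival $i+n$. The truncated service periods are disjoint and end by $(T_i+R_i)\wedge T_{i+n}$. Summing therefore gives $u\ge\kappa v$.

For $y>0$ we also have $u\ge y(\Pr\{T_n\ge y\}-v)$. Thus $u\ge\Pr\{T_n\ge y\}/(\kappa^{-1}+y^{-1})$. Use this in (2) for $i\le k-n$, and let $k$, $n$ and $y$ tend to infinity in that order.

(b) Apply the hypothesis to each accepted packet $i<k$, truncating its rule at arrival $k$. The resulting numbers $N\wedge M(\Theta)$ sum to at most $k$. Hence $\varphi E[J_k]\le k/\lambda+E\sum_{j\le J_k}D_j$. ∎

For a rule $N$, let $\pi_N$ be the policy that accepts packet $0$ and then runs independent copies of $N$ in succession. It accepts the packet at which each copy stops, and it ignores receptions. This is a fully preemptive queue with interarrival time $T_N$. The right-hand sides of (3) below are the known means for that queue [4],[5], and we verify the bounds for definition (1).

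**Lemma 2.** *If $E[T_N^2]<\infty$ and $\Pr\{\Theta\le T_N\}>0$, then*
$$
\bar\Delta(\pi_N)\le\frac{E[T_N^2]}{2E[T_N]}+\frac{E[\Theta\wedge T_N]}{\Pr\{\Theta\le T_N\}},\qquad
\bar\Phi(\pi_N)\le\frac{E[T_N]+E[\Theta;\Theta\le T_N]}{\Pr\{\Theta\le T_N\}}. \tag{3}
$$
*For $0<p\le1$, put $F_p=\Pr\{\Theta\le T_{G_p}\}$, and let $\gamma=\sup_p pF_p/(1+F_p)>0$. Then*
$$
\bar\Delta(P(p))\le A+\frac{1-p}{\lambda p}+\frac{E[\Theta\wedge T_{G_p}]}{F_p}, \tag{4}
$$
$$
\inf_p\bar\Delta(P(p))\le A+\frac1{\lambda\gamma},\qquad \inf_p\bar\Phi(P(p))\le\frac2{\lambda\gamma}. \tag{5}
$$

*Proof.* Let $Y_j$ be the duration of the $j^{\text{th}}$ copy of $N$, and let $\nu_k$ count the copies begun before arrival $k$. Then $\nu_k$ is a stopping time for the copies, and $E[\nu_k]/k\to1/E[N]$.

Apply (2) to the accepted packets. The area up to $T_k$ is at most $\sum_{j\le\nu_k}(Y_j^2/2+Y_jR'_j)$. Here $R'_j$ depends only on later copies and their service times, and has mean $E[\Theta\wedge T_N]/\Pr\{\Theta\le T_N\}$ by Wald's identity. Similarly,
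$$
E\sum_{j\le J_k}D_j\le E[\nu_k]\,E[\Theta;\Theta\le T_N],\qquad E[J_k]\ge E[\nu_k]\Pr\{\Theta\le T_N\}-1.
$$
These estimates give (3).

Now mark packet $0$, and mark each later packet independently with probability $p$. The policy $\pi_{G_p}$ accepts the marked packets. The policy $P(p)$ also accepts unmarked packets that find the server idle. Every reception under $\pi_{G_p}$ therefore occurs under $P(p)$ too, so the AoI of $P(p)$ is no larger.

Since $E[T_{G_p}]=1/(\lambda p)$ and $E[T_{G_p}^2]=E[\Lambda^2]/p+2(1-p)/(\lambda p)^2$, we obtain (4). Its right-hand side is at most $A+(1+F_p)/(\lambda pF_p)$. Finally, $\sum_{j\le J_k}D_j\le T_k$ gives $\bar\Phi(P(p))\le2/(\lambda pF_p)$, and (5) follows. ∎

### 2.3 Randomly Stopped Sums

Let $H$ be the cdf of a finite measure on $(0,\infty)$. Define
$$
W_p(s)=p\Pr\{T_{G_p}\ge s\}=pE\big[(1-p)^{M(s)-1}\big],\qquad
g(H)=\sup_{0<p\le1}pE[H(T_{G_p})]=\sup_{0<p\le1}\int W_p\,dH.
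$$

**Lemma 3.** *Let $s>0$, and let $N$ be a rule with finite mean.*

*(i) $H(s)\le e\,g(H)U(s)$ and $U(s)E[\Lambda\wedge s]\le2s$.*

*(ii) $\Pr\{T_N\ge s\}\le E[N]/U(s)$.*

*(iii) If $n>0$ and $0\le w\le\Pr\{T_N\ge s,\,N\le n\}/E[N]$, then $W_p(s)\ge(1-pn)\,pw/(p+w)$.*

*(iv) If $N\le M(s)$, then $E[s\wedge T_N]\ge\big(1-\sqrt{2A/s}\big)E[N]/\lambda$.*

*Proof.* (i) For $p=1/U(s)$, Jensen's inequality gives $W_p(s)\ge p(1-p)^{1/p-1}\ge p/e$. Also, $g(H)\ge H(s)W_p(s)$. The second claim is Wald's identity applied to $\sum_{n\le M(s)}(\Lambda_n\wedge s)\le2s$.

(ii), (iii) Run independent copies of $N$ in succession until one realizes a given event $\mathcal E\subseteq\{T_N\ge s\}$ of positive probability. The total number $\tau$ of gaps used satisfies $\tau\ge M(s)$ and $E[\tau]=E[N]/\Pr(\mathcal E)$. This proves (ii).

For (iii), we may assume $pn<1$ and $w>0$. Take $\mathcal E=\{T_N\ge s,N\le n\}$. Using $(1-p)^N\ge1-pN$, we get
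$$
\frac{W_p(s)}p\ge E[(1-p)^\tau]=\frac{E[(1-p)^N;\mathcal E]}{1-E[(1-p)^N;\mathcal E^c]}\ge\frac{(1-pn)\Pr(\mathcal E)}{\Pr(\mathcal E)+pE[N]}\ge\frac{(1-pn)w}{w+p}.
$$

(iv) We have $T_N-s\wedge T_N\le\Lambda_N\mathbf 1\{T_N\ge s\}$. Apply the Cauchy–Schwarz inequality with $E[\Lambda_N^2]\le E[N]E[\Lambda^2]=2AE[T_N]$ and $\Pr\{T_N\ge s\}\le E[T_N]/s$. ∎

Define the nondecreasing function
$$
K(V)=\inf_{B,Q\ge2}\left\{2e+40QB^3+\Big(1-\frac1B\Big)^{-3}\Big(2+\frac{\ln(BV)}{\ln Q}\Big)\right\}.
$$
The choice $B=\ln\ln V$, $Q=\ln V/(\ln\ln V)^5$ shows that
$$
K(V)\le(1+o(1))\frac{\ln V}{\ln\ln V},\qquad V\to\infty. \tag{6}
$$

**Theorem 1.** *Every rule $N$ with finite mean satisfies*
$$
E[H(T_N)]\le K\,g(H)\,E[N]
$$
*with $K=K(V)$. If $H$ is a sum of $d$ unimodal functions, the inequality also holds with $K=(1+2e)d$.*

*Proof.* Write $g=g(H)$, fix $B,Q\ge2$, and put $\beta=1/(4QB^3)$. For $i\ge0$, let $\mathcal C_i=[2^i,2^{i+1})$ and $f_i=E[N;N\in\mathcal C_i]/E[N]$. Call $\mathcal C_i$ *heavy* if $f_i\ge\beta$, and *light* otherwise. Since $\sum f_i=1$, at most $1/\beta$ classes are heavy. We bound three contributions.

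*Large values.* By Lemma 3(i) and Lorden's inequality,
$$
E[H(T_N);N>V]\le eg\,E[\lambda T_N+V;N>V]\le2eg\,E[N].
$$

*Heavy classes.* The function $w_i(s)=\Pr\{T_N\ge s,N\in\mathcal C_i\}/E[N]$ is at most $2^{-i}$. Lemma 3(iii) with $n=2^{i+1}$ and $p=2^{-i-2}$ gives $W_p(s)\ge w_i(s)/10$. Integrating against $dH$ gives $E[H(T_N);N\in\mathcal C_i]\le10gE[N]$. The heavy classes thus contribute at most $40QB^3gE[N]$.

*Light classes.* Let $\mathcal L$ be the event that $N\le V$ and $N$ lies in a light class. Summing $\Pr\{N\in\mathcal C_i\}\le\beta2^{-i}E[N]$ over light classes gives
$$
\Pr(\mathcal L)\le2\beta E[N],\qquad \Pr\{\mathcal L,\,N>x\}\le4\beta E[N]/x\quad(x>0). \tag{7}
$$
Consider the grid $p_j=Q^{-j}$ for $0\le j\le j^*=\lceil\ln(BV)/\ln Q\rceil$. Fix $s$, and put $w=\Pr\{T_N\ge s,\mathcal L\}/E[N]$. By (7), $Bw\le1$, so there is a largest $j\le j^*$ with $p_j\ge Bw$. Set $n=1/(Bp_j)$.

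If $j=j^*$, then $n\ge V$, and $\Pr\{\mathcal L,N>n\}=0$. Otherwise $p_j<QBw$, and (7) gives $\Pr\{\mathcal L,N>n\}\le wE[N]/B$. In both cases Lemma 3(iii) applies with $(1-1/B)w$ in place of $w$. It yields
$$
W_{p_j}(s)\ge\frac{(1-1/B)^2}{1+1/B}\,w\ge(1-1/B)^3w.
$$
Hence $w\le(1-1/B)^{-3}\sum_{j\le j^*}W_{p_j}(s)$ for every $s$. Integrating against $dH$ gives
$$
E[H(T_N);\mathcal L]\le(1-1/B)^{-3}(j^*+1)\,gE[N].
$$
Adding the three contributions proves the first claim.

For the second claim, each summand of $H$ has a value of $g$ no larger than $g(H)$. It therefore suffices to treat one nonzero unimodal $H$. Put $r(x)=H(x)/x$.

If $x_0=0$, then $r$ is nonincreasing, and we set $t=0$. Otherwise $r$ is nondecreasing on $(0,x_0]$, while on $[x_0,\infty)$ it is continuous, quasi-concave and tends to zero. So $r$ has a maximizer $t\ge x_0$ and is nonincreasing on $[t,\infty)$.

The function $\tilde H(x)=x\,r(\max\{x,t\})$ dominates $H$. It is subadditive because $\tilde H(x)/x$ is nonincreasing. By Wald's identity and Lemma 3(i),
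$$
\frac{E[H(T_N)]}{E[N]}\le E[\tilde H(\Lambda)]\le E[H(\Lambda)]+\frac{H(t)}tE[\Lambda\wedge t]\le g+2eg,
$$
where the term involving $t$ is absent if $t=0$. ∎

## 3 Loss Factors for the AoI and PAoI Processes

### 3.1 Upper Bounds for Renewal Arrivals

Theorem 1 charges a rule for all its $N$ arrivals, whereas a policy can start again as soon as service ends. Cutting the service distribution at a low quantile closes this gap without losing a constant factor.

**Theorem 2.** *Let $K=K(V)$. If $F_\Theta$ is a mixture of $d$ unimodal cdfs, one may take $K=(1+2e)d$ instead. With absolute implied constants,*
$$
\Gamma_\Delta\le K+O(K^{3/4}),\qquad \Gamma_\Phi\le2K+O(K^{3/4}).
$$

*Proof.* Let $\eta=\min\{1/2,K^{-1/4}\}$, and choose $\sigma>0$ with $\Pr\{\Theta<\sigma\}\le\eta\le\Pr\{\Theta\le\sigma\}$. Define
$$
H_1(x)=\Pr\{\Theta\le x,\ \Theta<\sigma\},\qquad H_2(x)=\eta\mathbf 1\{x\ge\sigma\}.
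$$
For $i=1,2$, the number $y=E[H_i(T_{G_p})]$ is at most $F_p\wedge\eta$. Hence $py\le(1+\eta)py/(1+y)\le(1+\eta)\gamma$, so that $g(H_i)\le(1+\eta)\gamma$. Lemma 3(i) applied to $H_2$ gives
$$
1/U(\sigma)\le e(1+\eta)\gamma/\eta. \tag{8}
$$

Restricting a measure to $(0,\sigma)$ preserves unimodality, so Theorem 1 applies to $H_1$ with either choice of $K$. Let $N$ be a bounded rule, and put $N'=N\wedge M(\sigma)$. By Theorem 1, Lemma 3(ii) and (8),
$$
\Pr\{\Theta\le T_N\}\le E[H_1(T_{N'})]+\Pr\{T_{N'}\ge\sigma\}\le K'\gamma E[N'], \tag{9}
$$
where $K'=(1+\eta)(K+e/\eta)$.

For the PAoI, note that $E[N\wedge M(\Theta)]\ge(1-\eta)E[N']$. By (9), Lemma 1(b) applies to every policy with $\varphi=(1-\eta)/(\lambda\gamma K')$. Then (5) gives $\Gamma_\Phi\le2K'/(1-\eta)$.

For the AoI, first suppose that $\sigma\ge2A/\eta^2$. Lemma 3(iv) gives
$$
E[\Theta\wedge T_N]\ge(1-\eta)E[\sigma\wedge T_{N'}]\ge(1-\eta)^2E[N']/\lambda.
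$$
So Lemma 1(a) applies with $\kappa=(1-\eta)^2/(\lambda\gamma K')$, and (5) gives $\Gamma_\Delta\le K'/(1-\eta)^2$.

If instead $\sigma<2A/\eta^2$, Lorden's inequality gives $U(\sigma)\le4\lambda A/\eta^2$. By (8), $1/(\lambda\gamma)\le8eA/\eta^3$. Every policy has $\bar\Delta\ge A$, so $\Gamma_\Delta\le1+8e/\eta^3$. The choice of $\eta$ completes the proof. ∎

### 3.2 Phase-type Models with a Large Loss

We construct a model with $L$ widely separated time scales. On each scale, a rare long gap brings the packet in service close to a possible completion time. A good policy normally preempts at once, but protects a packet that has just lived through such a gap. In this way it collects receptions on all $L$ scales. A monotone policy can protect old packets only by protecting young ones too, and it collects only one scale's worth of receptions.

In this subsection, $o(1)$ refers to $L\to\infty$, uniformly over rules. Put
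$$
b=\lceil\ln L\rceil,\qquad Q=Lb^3,\qquad m=12b^2,\qquad \delta=2/Q,
$$
$$
h_{-1}=0,\qquad h_i=3(bQ^L)^i\quad(0\le i\le L),\qquad s_i=h_i+mh_{i-1}\quad(1\le i\le L).
$$
Call a gap *$i$-large* if it exceeds $h_{i-1}$.

The remaining parameters are $q\in\{0,Q^{-L-2}\}$, $0<\varepsilon\le Q^{-L-1}$ and $z>s_L+2$. We start from two discrete distributions.

- The gap has mass $Q^{-i}$ at $h_i-\frac12$ for $1\le i\le L$, mass $q$ at $z-\frac12$, and its remaining mass at $h_0-\frac12$.
- The service time has mass $\varepsilon Q^i$ at $s_i+\frac12$ for $1\le i\le L$, and its remaining mass at $z+\frac12$.

Replace each atom by an Erlang distribution with the same mean. Both distributions become PH, and they converge to the discrete ones, together with their second moments, as the Erlang orders grow. For sufficiently high orders,
$$
\begin{aligned}
&\Pr\{\Lambda\text{ is }i\text{-large}\}\le(1+\delta)Q^{-i} &&(0\le i\le L+1),\\
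&\Pr\{h_i-1\le\Lambda\le h_i\}\ge(1-\delta)Q^{-i} &&(0\le i\le L),
\end{aligned}\tag{10}
$$
and
$$
\begin{aligned}
&F_\Theta(s_i+1)\ge(1-\delta)\varepsilon Q^i\quad(1\le i\le L),\qquad \Pr\{z<\Theta\le z+1\}\ge1-\delta,\\
&F_\Theta(x)\le\delta\varepsilon+\varepsilon\sum_{i=1}^LQ^i\mathbf 1\{x>s_i\}\quad(x\le z).
\end{aligned}\tag{11}
$$
The last inequality needs checking only at $s_1,\dots,s_L$ and $z$.

For a finitely supported positive gap, $V$ is at most the reciprocal of the mass at its largest value. We may therefore also assume that
$$
V\le2Q^{L+2}. \tag{12}
$$

The good policy is $\pi_{N^*}$, where
$$
I_i=[h_i-1,\,s_i+1),\qquad N^*=\min\{n\ge1:T_n\notin I_1\cup\dots\cup I_L\}.
$$

**Lemma 4.** *We have $E[T_{N^*}^2]<\infty$, $E[N^*]=1+o(1)$ and $\Pr\{\Theta\le T_{N^*}\}\ge(1-\delta)^2\varepsilon L$.*

*Proof.* Since $N^*\le M(s_L+1)$, its mean is finite. The second moment of $T_{N^*}$ is finite because $T_{N^*}\le s_L+1+\Lambda_{N^*}$ and $E[\Lambda_{N^*}^2]\le E[N^*]E[\Lambda^2]$.

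The distance to $I_i$ from $0$ and from the earlier intervals exceeds $h_{i-1}$. So, before step $N^*$, the walk $(T_n)$ can enter $I_i$ only through an $i$-large gap. By Wald's identity, this has probability at most $2Q^{-i}E[N^*]$.

The length of $I_i$ is $mh_{i-1}+2\le2m(h_{i-1}-1)$. Once inside, the walk has left after $2m$ gaps of length at least $h_{i-1}-1$. By (10), this takes at most $4mQ^{i-1}$ steps on average. Summing over $i$ gives
$$
E[N^*]-1\le(8Lm/Q)\,E[N^*]=(96/b)\,E[N^*].
$$

Finally, $\Lambda_1\in[h_i-1,h_i]$ implies $T_{N^*}\ge s_i+1$. By (10) and (11), each of these $L$ disjoint events contributes at least $(1-\delta)^2\varepsilon$ to $\Pr\{\Theta\le T_{N^*}\}$. ∎

**Lemma 5.** *Every bounded monotone rule $N$ satisfies*
$$
\sum_{i=1}^LQ^i\Pr\{T_N>s_i\}\le(1+o(1))E[N-1]+o(1).
$$

*Proof.* Let $a_i=b^2Q^{i-1}$ and $a_i'=bQ^i$, so that $a_i<a_i'=a_{i+1}/b$.

Suppose that $n\le a_i'$ and $T_n>s_i$. One of the first $n$ gaps must be $i$-large, since otherwise $T_n\le bQ^Lh_{i-1}=h_i$. Fix such a gap. Then either it is $(i+1)$-large, or another of the $n$ gaps is $i$-large, or at least $m$ of the others are $(i-1)$-large. Indeed, if all three alternatives fail, then
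$$
T_n\le h_i+(m-1)h_{i-1}+bQ^Lh_{i-2}\le s_i.
$$

*The range $N\le a_i$.* Let $\mathcal B_n$ be the event that, among the gaps with index at most $a_i$ other than $n$, one is $i$-large or at least $m$ are $(i-1)$-large. A union bound gives
$$
\Pr(\mathcal B_n)\le2b^2/Q+(2eb^2/m)^m\le2/(Lb)+2^{-m}=o(1/L).
$$
The event $\mathcal B_n$ is increasing, and $\{N\ge n\}$ is decreasing. Neither depends on $\Lambda_n$. Wald's identity and Harris's inequality therefore give
$$
\Pr\{T_N>s_i,\,N\le a_i\}\le2Q^{-i-1}E[N]+2Q^{-i}\sum_{n\le a_i}\Pr\{N\ge n\}\Pr(\mathcal B_n).
$$
After multiplying by $Q^i$ and summing over $i$, these terms total $o(1)E[N]$.

*The range $N>a_i$.* Again by Harris's inequality,
$$
\begin{aligned}
\Pr\{T_N>s_i,\ a_i<N\le a_i'\}&\le\sum_{n\le a_i'}\Pr\{\Lambda_n\text{ is }i\text{-large},\ N\ge n,\ N>a_i\}\\
&\le(1+\delta)Q^{-i}E[N\wedge a_i';\,N>a_i].
\end{aligned}
$$
The total contribution of this range is thus at most the expectation of
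$$
\sum_{i=1}^L\Big((1+\delta)(N\wedge a_i')\mathbf 1\{N>a_i\}+\frac{a_i'}b\mathbf 1\{N>a_i'\}\Big). \tag{13}
$$
This sum vanishes if $N\le a_1=b^2$. Otherwise, let $j\le L$ be the largest index with $a_j<N$. The terms after $j$ vanish. Term $j$ is at most $(1+\delta+1/b)N$. The earlier terms total at most $3\sum_{i<j}a_i'\le6a_j/b\le6N/b$. Since $N>b^2$, the sum (13) is at most $(1+o(1))(N-1)$. ∎

**Theorem 3.** *For every large $L$, there are two models, each with PH gaps satisfying (12) and a service time that is a mixture of $L+1$ Erlang distributions, in which every monotone policy $\pi$ satisfies, respectively,*
$$
\bar\Delta(\pi)\ge(1-o(1))L\,\bar\Delta(\pi_{N^*})\qquad\text{and}\qquad\bar\Phi(\pi)\ge(2-o(1))L\,\bar\Phi(\pi_{N^*}).
$$

*Proof.* Both models will satisfy $1/(\lambda z)\le\delta\varepsilon$. For a bounded monotone rule $N$, the rule $N'=N\wedge M(z)$ is also monotone. Put $x=E[N'-1]$. Markov's inequality gives $\Pr\{T_{N'}\ge z\}\le\delta\varepsilon E[N']$. Together with (11) and Lemma 5, this yields
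$$
\Pr\{\Theta\le T_N\}\le E[F_\Theta(T_{N'}\wedge z)]+\Pr\{T_{N'}\ge z\}\le\varepsilon\big((1+o(1))x+o(1)\big). \tag{14}
$$

*The AoI model.* Take $q=0$ and fix the gap distribution, which then depends on neither $\varepsilon$ nor $z$. Choose $\varepsilon$ so small that $E[T_{N^*}^2]/(2E[T_{N^*}])\le\delta/(\lambda\varepsilon L)$. Next choose $z$ to exceed both $2A/\delta^2$ and $1/(\lambda\delta\varepsilon)$. Finally, choose the Erlang orders of the service time.

By (3) and Lemma 4, $\bar\Delta(\pi_{N^*})\le(1+o(1))/(\lambda\varepsilon L)$. On the other hand, (11) and Lemma 3(iv) give
$$
E[\Theta\wedge T_N]\ge(1-\delta)E[z\wedge T_{N'}]\ge(1-\delta)^2(x+1)/\lambda.
$$
By (14) and Lemma 1(a), every monotone policy has $\bar\Delta(\pi)\ge(1-o(1))/(\lambda\varepsilon)$.

*The PAoI model.* Take $q=Q^{-L-2}$ and $\varepsilon=Q^{-L-1}$. As $z\to\infty$, the mean gap is asymptotic to $qz$. By choosing $z$ large, and then the Erlang orders large, we can ensure that
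$$
\frac1{\lambda z}\le2q=\delta\varepsilon,\qquad \lambda z\Pr\{\Lambda\ge z-1\}\ge1-\delta,\qquad \lambda(s_L+1)\le\delta,\qquad \lambda E[\Lambda;\Lambda>z]\le\delta.
$$
Separating the cases $N^*=1$ and $N^*\ge2$ gives
$$
E[\Theta;\Theta\le T_{N^*}]\le\frac{F_\Theta(z)}\lambda+E[\Lambda;\Lambda>z]+(s_L+1)+\frac{E[N^*]-1}\lambda=\frac{o(1)}\lambda.
$$
By (3) and Lemma 4, $\bar\Phi(\pi_{N^*})\le(1+o(1))/(\lambda\varepsilon L)$.

Now let $N$ be bounded and monotone. For $n\ge2$, the event $\{N'\ge n,\ \Lambda_{n-1}\ge2,\ \Lambda_n\ge z-1\}$ forces $N'=n$ and $T_{N'}\ge z+1$. These events are therefore disjoint. By (10), $\Pr\{N'\ge n,\Lambda_{n-1}<2\}\le\delta\Pr\{N'\ge n-1\}$. Summing over $n$ gives
$$
\Pr\{T_{N'}\ge z+1\}\ge\Pr\{\Lambda\ge z-1\}\big(x-\delta(x+1)\big).
$$
By (11), we have $E[\Theta;\Theta\le T_N]\ge(1-\delta)z\Pr\{T_{N'}\ge z+1\}$ and $E[N\wedge M(\Theta)]\ge(1-\delta)(x+1)$. Consequently,
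$$
E[N\wedge M(\Theta)]/\lambda+E[\Theta;\Theta\le T_N]\ge(1-2\delta)(2x+1)/\lambda.
$$
The right-hand side of (14) is at most $(1+o(1))\varepsilon(x+\frac12)$. Lemma 1(b) now gives $\bar\Phi(\pi)\ge(2-o(1))/(\lambda\varepsilon)$ for every monotone policy. ∎

The upper and lower bounds combine into the main result.

**Theorem 4.** *As $c\to\infty$,*
$$
\sup_{c_\Lambda^2\le c}\Gamma_\Delta=(1+o(1))\frac{\ln c}{\ln\ln c},\qquad
\sup_{c_\Lambda^2\le c}\Gamma_\Phi=(2+o(1))\frac{\ln c}{\ln\ln c}.
$$
*If $F_\Theta$ is also restricted to mixtures of at most $d$ unimodal cdfs, both suprema lie between absolute positive multiples of $\min\{d,\ln c/\ln\ln c\}$, for all $d\ge1$ and $c\ge16$. These statements hold whether the suprema range over general distributions or over PH distributions only.*

*Proof.* The upper bounds follow from Theorem 2 and (6).

For the lower bounds, recall that every $P(p)$ is monotone, and apply Theorem 3 with the largest $L$ such that $2Q^{L+2}\le c$. Since $\ln(2Q^{L+2})\sim L\ln L$, we have $L\sim\ln c/\ln\ln c$.

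For the second statement, also require $L+1\le d$, and note that Erlang distributions are unimodal. If no sufficiently large $L$ meets both requirements, then $\min\{d,\ln c/\ln\ln c\}$ is bounded, and $\Gamma_\Delta,\Gamma_\Phi\ge1$ suffices. ∎

**Remark.** By Theorem 3, Theorem 4 remains true if the best $P(p)$ is replaced by the best monotone policy. Thresholds therefore do not improve even the leading constant of the worst case.

### 3.3 Poisson Arrivals

For Poisson arrivals, the hazard rate of $T_N$ is at most $\lambda$ for every rule. This yields an exact constant.

**Theorem 5.** *For Poisson arrivals, $\Gamma_\Delta\le e$ for every arrival rate and every service distribution. The constant cannot be reduced, even for PH service times.*

*Proof.* Rescale time so that $\lambda=1$, and hence $A=1$. Write $F=F_\Theta$, $\hat F(p)=E[e^{-p\Theta}]$ and $\gamma_0=\sup_{0<p\le1}p\hat F(p)$. Since $T_{G_p}$ is exponential with rate $p$, the right-hand side of (4) equals $1/(p\hat F(p))$. It suffices to show that every policy has $\bar\Delta\ge1/(e\gamma_0)$.

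Put $\alpha(x)=E[\Theta\wedge x]+F(x)$ and $\psi=E[e^{1-\Theta}-1;\Theta\le1]$. We claim that
$$
e\gamma_0\,\alpha(x)\ge F(x)+\psi,\qquad x\ge1. \tag{15}
$$
Note that $\alpha=\alpha(x)\ge x(1-F(x))+F(x)\ge1$. If $F(1)\alpha\ge F(x)$, then (15) follows from $e\gamma_0\ge e\hat F(1)\ge F(1)+\psi$.

Otherwise $F(x)>F(1)$, and we put $y=E[\Theta\mid1<\Theta\le x]$. Then
$$
\alpha\ge(1-F(1))y+F(x)>(1-F(1))y+F(1)\alpha,
$$
so $\alpha>y$. Taking $p=1/\alpha$ and using Jensen's inequality gives
$$
e\gamma_0\alpha\ge E[e^{1-\Theta/\alpha}]\ge F(1)+\psi+(F(x)-F(1))e^{1-y/\alpha}\ge F(x)+\psi.
$$
This proves (15).

Let $N$ be a bounded rule and $0<s\le1$. The event $\{T_N\ge s\}$ is independent of the arrivals in $[s,1)$. Hence $\Pr\{T_N\ge1\}\ge e^{s-1}\Pr\{T_N\ge s\}$, which gives $\Pr\{\Theta\le T_N<1\}\le\psi\Pr\{T_N\ge1\}$. By (15),
$$
\Pr\{\Theta\le T_N\}\le E[F(T_N)+\psi;\,T_N\ge1]\le e\gamma_0\big(E[\Theta\wedge T_N]+\Pr\{\Theta\le T_N\}\big).
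$$
Lemma 1(a) with $\kappa=\max\{0,1/(e\gamma_0)-1\}$ gives the required bound.

For sharpness, let $\Theta$ equal $x\ge1$ with probability $\varepsilon$, and be exponential with mean $z$ otherwise. Under $P(p)$, the time from an acceptance to the next reception is independent of the past. Its mean is $\kappa_p=(1-\hat F(p))/(p\hat F(p))$, with $\kappa_0=E[\Theta]$. Each $R_i$ in (2) contains one such period, so $\bar\Delta(P(p))\ge1+\kappa_p$.

Using $1-\hat F(p)\ge(1-\varepsilon)pz/(1+pz)$ and $pe^{-px}\le1/(ex)$, and applying (3) to the rule $M(x)$, we find
$$
\inf_p\bar\Delta(P(p))\ge1+\frac{1-\varepsilon}{\varepsilon/(ex)+1/z},\qquad
\bar\Delta(\pi_{M(x)})\le\frac{x^2+2x+2}{2(x+1)}+\frac{x+1-\varepsilon}\varepsilon. \tag{16}
$$
The ratio of these bounds tends to $e$ as $z\to\infty$, $\varepsilon\to0$ and $x\to\infty$, in that order.

To obtain PH service times, replace the atom by an Erlang distribution of high order, and replace $M(x)$ by $M(x+1)$. The Erlang transform converges to $e^{-px}$ uniformly on $[0,1]$, and its mass below $x+1$ tends to one. The limit is therefore the same. ∎

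## 4 Numerical Examples

### 4.1 Comparison with Existing Results

For Poisson arrivals and $p=1$, the right-hand side of (4) is $1/(\lambda E[e^{-\lambda\Theta}])$. For an Erlang service time of mean $1$ and order $2$, it equals $3.1250$ at $\lambda=0.5$ and $2.0417$ at $\lambda=1.5$. Both values agree with the exact means tabulated in [3].

### 4.2 Analytical Results

The table evaluates (16) for $\lambda=1$ in the limit $z\to\infty$. A loss above two already occurs at moderate values of $x$ and $\varepsilon$.

| $x$ | $\varepsilon$ | Mean AoI of every $P(p)$, at least | Mean AoI of $\pi_{M(x)}$, at most | $\Gamma_\Delta$, at least |
|---|---|---|---|---|
| 2 | 0.1 | 49.9 | 30.7 | 1.62 |
| 10 | 0.1 | 245.6 | 114.6 | 2.14 |
| 100 | 0.01 | 26911 | 10150 | 2.65 |

The models of Section 3.2, in contrast, need a very large scov, a very high load and many phases. They establish the growth rate and are not proposed as traffic models. We have not optimized the absolute constants in Theorem 2.

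## 5 Conclusions

We compared the best fixed preemption probability with the best causal bufferless policy under renewal arrivals. When the interarrival scov is at most $c$, the worst-case loss is asymptotic to $\ln c/\ln\ln c$ for the mean AoI, and to twice that for the mean PAoI. Threshold policies cannot avoid this loss. Both losses are bounded for unimodal service times, and the sharp bound for the mean AoI under Poisson arrivals is $e$. We leave open the best constant for unimodal service and the growth of the loss with the order of the PH interarrival distribution.
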